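# Approximation Algorithms and Hardness for Min-Sum k-Clustering and k-Median with Concave Size Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a family of problems in which $n$ points of a metric space are partitioned into at most $k$ clusters. A cluster $S$ pays $g(|S|)$ times the total distance from its points to a center chosen among the input points. Here $g$ is a positive nondecreasing *size penalty*. The case $g(m)=m$ is *Balanced $k$-Median*, whose objective is within a factor 2 of *Min-Sum $k$-Clustering*. The best published ratio for these two problems is $O(\log n)$, due to Behsaz, Friggstad, Salavatipour, and Sivakumar.

We give a deterministic polynomial-time $O(1)$-approximation for every concave $g$, with a large constant that does not depend on $g$. It uses no extra clusters and no outliers, and it can enforce a common lower bound on cluster sizes. For general $g$ the ratio is $O(\kappa(g))$, where $\kappa(g)$ measures superlinear growth. Without size bounds, the integrality gap of the configuration LP is $\Theta(\kappa(g))$.

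We also show that, unless P = NP, neither Min-Sum $k$-Clustering nor Balanced $k$-Median has a polynomial-time $(1+2/e-\epsilon)$-approximation for any $\epsilon>0$. For Min-Sum $k$-Clustering this raises the published bound from $1.415$ to about $1.736$. For Balanced $k$-Median the bound holds even when the centers are given.

## 1 Introduction

Many clustering objectives discourage large clusters by making distances more expensive as a cluster grows. This paper asks which rates of growth allow good approximations in general metrics.

The input is an integer $k$ and a set $V$ of $n$ points with a metric $d$. Distinct points may be at distance zero. For $c\in V$ and $S\subseteq V$, write
$$d(c,S)=\sum_{v\in S}d(c,v),\qquad \operatorname{med}(S)=\min_{c\in V}d(c,S),\qquad \pi(S)=\sum_{\{u,v\}\subseteq S}d(u,v).$$
*Min-Sum $k$-Clustering* (MSkC) asks for a partition into at most $k$ clusters that minimizes $\sum_S\pi(S)$. Given a positive nondecreasing function $g$ on the positive integers, *$g$-Balanced $k$-Median* ($g$-BkM) instead minimizes the sum of
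$$\operatorname{cost}(S)=g(|S|)\cdot\operatorname{med}(S).$$
The values $g(1),\dots,g(n)$ are rationals given in the input. Constant $g$ gives $k$-median, and $g(m)=m$ gives *Balanced $k$-Median* (BkM). The penalties $m^\theta$ with $0<\theta<1$ interpolate between the two, while $\min(m,U)$ and $1+\log m$ model saturating congestion.

The triangle inequality and averaging over $c\in S$ give
$$\tfrac12|S|\operatorname{med}(S)\le \pi(S)\le |S|\,d(c,S)\qquad\text{for every }c\in V. \tag{1}$$
Thus MSkC and BkM agree within a factor 2. The same averaging shows that placing each center inside its own cluster, which makes the centers distinct, loses at most a factor 2.

### 1.1 Related Work

Bartal, Charikar, and Raz [4] obtained an $O(\epsilon^{-1}\log^{1+\epsilon}n)$-approximation for MSkC and BkM, and a constant ratio with $O(k)$ clusters. Behsaz, Friggstad, Salavatipour, and Sivakumar [5] improved the first bound to $O(\log n)$ by dynamic programming on hierarchically separated trees. They asked whether a constant ratio is possible and whether the natural LP has a constant gap. They also observed that it is unclear how to assign the points of a BkM instance even when its centers are known.

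Banerjee, Ostrovsky, and Rabani [3] achieved a ratio of $O(\epsilon^{-3})$ by discarding an $\epsilon$ fraction of the points. Quasi-polynomial approximation schemes are known for low-dimensional metrics [5, 16], and MSkC has an approximation scheme parameterized by $k$ [11]. The last paper, from October 2026, still lists $O(\log n)$ as the ratio for general $k$.

Cohen-Addad, Karthik, and Lee [6] gave a hardness factor of $1.415$ for MSkC. For $k$-median with a separate set of candidate facilities, the factor $1+2/e$ is classical [8, 9]. As noted in [11], reductions of that kind carry over to BkM with separate facilities. They rely on the difficulty of choosing centers from a restricted set, so they do not apply to MSkC or to BkM with given centers.

### 1.2 Results and Techniques

Define
$$\kappa(g)=\sup_{2\le m\le m'}\frac{g(m')/m'}{g(m)/m}.$$
If $g$ is concave, then $g(m)/(m-1)$ is nonincreasing for $m\ge2$, so $\kappa(g)\le2$.

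Our first result is an $O(\kappa(g))$-approximation for $g$-BkM (Theorem 1). It replaces the $O(\log n)$ of [5] by a constant, and extends the guarantee from the linear penalty to all concave penalties. The same bound holds when every cluster must have at least $L$ points (Theorem 2). Without size bounds, $\Theta(\kappa(g))$ is also the integrality gap of the configuration LP (Theorem 3). Hence that LP has a constant gap exactly when $\kappa(g)$ is finite. We have not optimized the constant, which is about $4\cdot10^5$ for the linear penalty.

The algorithm uses the Lagrangian framework of Jain and Vazirani [10], as do [3, 4]. It computes prices by a ball-growing rule in the spirit of Mettu and Plaxton [15], and then builds clusters from small to large. As in the greedy algorithm of Jain, Mahdian, and Saberi [9], a new cluster may take points from older clusters and collect the savings. The main new step is an exchange inequality: if a point cannot afford to join a cluster, then removing nearby points from that cluster yields comparable savings.

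Two Lagrangian solutions are then combined along a forest, which takes the place of the stars used for $k$-median [10, 13]. For the linear penalty, the possibility of combining such solutions without outliers is mentioned without proof in [3].

Our second result is a hardness factor of $1+2/e-\epsilon$ for MSkC and BkM, and for BkM with given centers (Theorem 4). We make a cluster behave like a facility. It is "opened" by expelling many points, which lowers its size penalty, and the expelled points become the clients of a deeper instance. Each instance is the set cover gadget of Guha and Khuller [8]. Nesting such gadgets to amplify hardness follows an idea of Krishnaswamy and Sviridenko [12] for multilevel facility location.

Section 2 derives the approximation from two lemmas, which are proved in Sections 3 and 4. Section 5 treats size bounds and the integrality gap. Section 6 contains the hardness proof.

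## 2 An $O(\kappa(g))$-Approximation for General Metrics

Let $\mathrm{LP}$ be the value of the configuration relaxation, which has a variable for every nonempty $S\subseteq V$:
$$\min\Big\{\sum_S x_S\operatorname{cost}(S)\ :\ \sum_{S\ni v}x_S=1\ \ \forall v\in V,\quad \sum_Sx_S\le k,\quad x\ge0\Big\}.$$
It is used only in the analysis.

**Theorem 1** *Let $g$ be positive and nondecreasing with $\kappa(g)<\infty$. A deterministic polynomial-time algorithm finds a partition into at most $k$ clusters of cost $O(\kappa(g))\cdot\mathrm{LP}$, where the hidden constant is absolute. In particular, MSkC, BkM, and $g$-BkM for concave $g$ have $O(1)$-approximations.*

Call a positive nondecreasing $g$ *regular* if
$$g(m')\le (m'/m)\,g(m)\qquad\text{whenever } m\le m'. \tag{2}$$

**Observation 1** *At a loss of a factor $\kappa(g)$, we may assume that $g$ is regular.*

**Proof.** Singletons cost nothing, so we may set $g(1)=g(2)$. Let $\bar g(m)=m\min_{i\le m}g(i)/i$. Then $\bar g\le g\le\kappa(g)\bar g$, and $\bar g(m)/m$ is nonincreasing. Moreover, $\bar g(m+1)\ge\min(\bar g(m),g(m+1))=\bar g(m)$. ■

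From here through Section 5.1, $g$ is regular. We extend it by $g(m)=g(n)$ for $m>n$. For a partition $\mathcal P$, let $|\mathcal P|$ be its number of clusters and $\operatorname{cost}(\mathcal P)$ its total cost. Put $\gamma=4128$.

**Lemma 1** *For any rational $\lambda>0$, we can compute in polynomial time a partition $\mathcal S_\lambda$ with*
$$\operatorname{cost}(\mathcal S_\lambda)+2\lambda(|\mathcal S_\lambda|-k)\le\gamma\,\mathrm{LP}.$$

**Lemma 2** *Let $\mathcal P,\mathcal Q$ be partitions with $|\mathcal P|\le k<|\mathcal Q|$. Put $r=|\mathcal Q|-k$ and $\Delta=|\mathcal Q|-|\mathcal P|$. We can compute in polynomial time a partition into at most $k$ clusters of cost at most*
$$14\operatorname{cost}(\mathcal Q)+28\,(r/\Delta)\operatorname{cost}(\mathcal P).$$

**Proof of Theorem 1.** If the points occupy at most $k$ distinct locations, return a partition of cost zero. Otherwise fix $k+1$ points at distinct locations, and let $d_0$ be the least positive distance. A set containing $i$ of these points costs at least $(i-1)g(1)d_0$. Summing with weights $x_S$ gives $\mathrm{LP}\ge g(1)d_0$.

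Start with $\lambda_0=g(1)d_0/k$. If $|\mathcal S_{\lambda_0}|\le k$, its cost is at most $(\gamma+2)\mathrm{LP}$ and we return it. Otherwise double $\lambda$ until the number of clusters is at most $k$. By Lemma 1 and $\mathrm{LP}\le\operatorname{cost}(V)$, this happens once $2\lambda>\gamma\operatorname{cost}(V)$, hence after polynomially many steps.

We obtain $\mathcal Q=\mathcal S_\lambda$ and $\mathcal P=\mathcal S_{2\lambda}$ with $|\mathcal P|\le k<|\mathcal Q|$. Lemma 1 gives
$$\operatorname{cost}(\mathcal Q)+2\lambda r\le\gamma\,\mathrm{LP},\qquad \operatorname{cost}(\mathcal P)\le\gamma\,\mathrm{LP}+4\lambda\Delta.$$
Therefore $(r/\Delta)\operatorname{cost}(\mathcal P)\le\gamma\,\mathrm{LP}+4\lambda r\le3\gamma\,\mathrm{LP}$. Lemma 2 returns a solution of cost at most $98\gamma\,\mathrm{LP}$. The statement for MSkC follows from (1). ■

## 3 The Lagrangian Algorithm

This section proves Lemma 1. We write $S+j$ for $S\cup\{j\}$. For a function $f$ on points, $f(S)$ denotes $\sum_{v\in S}f(v)$.

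### 3.1 A Surrogate Cost

We work with a cost whose marginal values vary slowly from point to point. It rests on the familiar replacement of a concave function by a minimum of linear functions (see [14]).

**Definition 1** *Let $\Phi(\emptyset)=0$, and for nonempty $S$ let*
$$\Phi(S)=\min_{c\in V,\ s\in\{1,\dots,n\}}\ g(s)\Big(d(c,S)+\frac{\pi(S)}s\Big).$$

**Lemma 3** *For nonempty $S$, we have $\frac12\operatorname{cost}(S)\le\Phi(S)\le2\operatorname{cost}(S)$. Furthermore, for $X\subseteq S$ and $j\notin S$,*
$$\Phi(S)-\Phi(S\setminus X)\ \ge\ \sum_{v\in X}\Big(\Phi(S+j)-\Phi(S)-8g(|S|)\,d(j,v)\Big). \tag{3}$$

**Proof.** Taking $s=|S|$ and an optimal center gives the upper bound, by (1). For any $s$, put $\ell_s=g(s)(1+|S|/s)$. Monotonicity and (2) give $\ell_s\ge g(|S|)$. By (1), the expression in Definition 1 is at least $\ell_s\operatorname{med}(S)/2$, which proves the lower bound.

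These estimates also give a minimizer $(c,s)$ with $\ell_s\le4g(|S|)$. If $\operatorname{med}(S)>0$, every minimizer qualifies. If $\operatorname{med}(S)=0$, take $s=|S|$ and an optimal center. Fix such a minimizer, and put
$$\mu(x)=g(s)\big(d(x,c)+d(x,S)/s\big).$$
Then $\mu(v)\ge\mu(j)-\ell_s\,d(j,v)$ for every $v$. Using the same $(c,s)$ for $S+j$ and $S\setminus X$ gives
$$\Phi(S+j)\le\Phi(S)+\mu(j),\qquad \Phi(S\setminus X)\le\Phi(S)-\mu(X)+\frac{g(s)}s\pi(X).$$
By (1), the last term is at most $\ell_s\,d(j,X)$. Hence $\Phi(S)-\Phi(S\setminus X)\ge\sum_{v\in X}(\mu(j)-2\ell_s\,d(j,v))$, and (3) follows. ■

### 3.2 Prices

For a pair $a=(c,s)\in V\times\{1,\dots,n\}$, let $w_a(v)=g(s)\,d(c,v)$. Put $\alpha=1032$.

All points start at price zero. The price of each point rises at unit rate until it *freezes* at its final value $p(v)$. At time $t$, the *offer* to $a=(c,s)$ is
$$\max_{|W|\le s}\ \sum_{v\in W}\big(\min(p(v),t)-\alpha w_a(v)\big).$$
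The pair becomes *tight* at the first time $\tau_a$ at which its offer equals $\lambda$. A point $j$ freezes as soon as $t=\tau_a+\alpha w_a(j)$ for some tight pair $a$. One such pair is recorded as the *witness* of $j$, and its second coordinate is denoted by $s_j$. The process ends when all points are frozen.

The pair $(j,1)$ ensures that $j$ freezes by time $\lambda$. An offer at time $t$ is at most $st$. Thus
$$\lambda/s_j\le p(j)\le\lambda. \tag{4}$$

The process runs in polynomial time. Between freezing events, each offer is the maximum of at most $n+1$ linear functions, one for each number of unfrozen points in $W$, and these are found by sorting. Each event time is obtained from the input and earlier freezing times by additions and one division by an integer at most $n$. So all numbers have polynomial length.

**Lemma 4** $p(V)\le\lambda k+2\alpha\,\mathrm{LP}$.

**Proof.** Let $S$ be nonempty with optimal center $c$, and put $a=(c,|S|)$. Then $w_a(S)=\operatorname{cost}(S)$. If $a$ never becomes tight, then $p(S)\le\lambda+\alpha w_a(S)$. Otherwise the freezing rule gives
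$$p(v)\le\min(p(v),\tau_a)+\alpha w_a(v)\qquad\text{for every }v. \tag{5}$$
The offer at time $\tau_a$ equals $\lambda$, so $p(S)\le\lambda+2\alpha w_a(S)$. Multiply by $x_S$ and sum over an optimal LP solution. ■

**Lemma 5** *Let $a=(c,s)$ be tight, and put $q(v)=\min(p(v),\tau_a)$. We can find a set $W$ with $|W|\le s$ and $p(W)\le6\lambda$ such that $q(v)\ge\alpha w_a(v)$ for all $v\in W$, and*
$$q(W)-516\,w_a(W)\ge\lambda.$$

**Proof.** Take a set $W_0$ attaining the offer at time $\tau_a$. None of its terms is negative. If $q(W_0)\le3\lambda$, let $W=W_0$. The displayed inequality then follows from tightness.

Otherwise, since every $q(v)\le\lambda$, we can choose $W\subseteq W_0$ with $2\lambda\le q(W)\le3\lambda$. Then $q(W)-516\,w_a(W)\ge q(W)/2\ge\lambda$. In both cases (5) gives $p(W)\le2q(W)\le6\lambda$. ■

### 3.3 Building the Clusters

We scan the points $j$ in nondecreasing order of $s_j$, skipping those already clustered. Let $s=s_j$ be the current value. Every cluster $S$ has an account $b(S)$, and we maintain three invariants.

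- **(I1)** $b(S)\ge\Phi(S)$ and $b(S)\ge p(S)-7\lambda$.
- **(I2)** $\sum_S(b(S)+\lambda)$ is at most the total price of the clustered points.
- **(I3)** $g(|S|)\le64g(s)$, and at most $s$ points of $S$ have price below $\lambda/s$.

Increasing $s$ preserves the invariants. An unclustered point $j$ is handled by one of two cases.

**Case 1: some cluster $S$ has $\Phi(S+j)\le\Phi(S)+p(j)$.** Add $j$ to $S$ and add $p(j)$ to $b(S)$. By (4), all invariants persist, except that the enlarged cluster may have $g(|S|)>64g(s)$. If so, we split it as follows.

By (2) we have $|S|>64s$, so $p(S)\ge63\lambda$. Greedily divide $S$ into parts $S_1,\dots,S_t$ of total price at most $7\lambda$ each, so that every part but the last has price more than $6\lambda$. This is possible by (4). Then
$$b(S)\ge p(S)-7\lambda\ge p(S)/3\ge2(t-1)\lambda.$$
Each part has at most $7s$ points of price at least $\lambda/s$, and at most $s$ other points. Hence $g(|S_i|)\le8g(s)$, and Lemma 3 gives
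$$\sum_i\Phi(S_i)\le16g(s)\operatorname{med}(S)\le\tfrac14\operatorname{cost}(S)\le\tfrac12\Phi(S)\le\tfrac12b(S).$$
Set $b(S_i)=\Phi(S_i)$. The two displays show that $\sum_ib(S_i)+(t-1)\lambda\le b(S)$. Thus (I2) holds, and (I1) and (I3) hold for every part.

**Case 2: no such cluster exists.** Let $a=(c,s)$ be the witness of $j$. Write $w=w_a$, and take $W$ and $q$ from Lemma 5. We create the cluster $W+j$, removing its already clustered points from their clusters.

Define $y(v)=q(v)-512w(v)$ for $v\in W$. If $j\notin W$, define $y(j)=4w(j)$. Recalling that $p(j)=\tau_a+\alpha w(j)$, we have $0\le y(v)\le p(v)$ on $W+j$. Lemmas 5 and 3, with $g(s+1)\le2g(s)$, give
$$y(W+j)\ge\lambda+4w(W+j)\ge\lambda+\Phi(W+j). \tag{6}$$

Consider an old cluster $S$, and let $X=S\cap W$. By the case assumption and (I3), the term of $v\in X$ in (3) is at least
$$p(j)-512g(s)\,d(j,v)\ \ge\ \tau_a+\alpha w(j)-512w(j)-512w(v)\ \ge\ y(v).$$
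So removing $X$ lowers $\Phi(S)$ by at least $y(X)$. It also lowers $p(S)$ by at least $y(X)$. We may therefore withdraw $y(X)$ from $b(S)$ and keep (I1). If $S$ becomes empty, we discard it along with its account, which is nonnegative.

Set $b(W+j)=\Phi(W+j)$. Since $p(W+j)\le7\lambda$, the new cluster satisfies (I1). It satisfies (I3) because $|W|\le s$ and $p(j)\ge\lambda/s$. By (6), the sum in (I2) grows by at most the total $y$-value of the newly clustered points, which is at most their price. So (I2) holds too.

**Proof of Lemma 1.** A clustered point never becomes unclustered, so the scan ends with a partition $\mathcal S_\lambda$. By Lemma 3, (I1), (I2), and Lemma 4,
$$\tfrac12\operatorname{cost}(\mathcal S_\lambda)+\lambda|\mathcal S_\lambda|\le p(V)\le\lambda k+2\alpha\,\mathrm{LP}.$$
Since $\gamma=4\alpha$, the lemma follows. ■

## 4 Combining Two Clusterings

This section proves Lemma 2. If $r>\Delta/2$, then $\mathcal P$ itself meets the bound, so assume $r\le\Delta/2$. We begin with a fact about forests. Here $N(R)$ denotes the set of neighbors of $R$.

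**Lemma 6** *In a bipartite forest with sides $\mathcal P,\mathcal Q$, we can find in polynomial time at least $(|\mathcal Q|-|\mathcal P|)/2$ disjoint sets $R_i\subseteq\mathcal Q$ with $|N(R_i)|<|R_i|$.*

**Proof.** The *surplus* of a vertex set is its number of $\mathcal Q$-vertices minus its number of $\mathcal P$-vertices. We use induction on the size of the forest, and may assume that its surplus is positive. If some $\mathcal Q$-vertex is isolated, output it as a singleton, delete it, and continue.

Otherwise, root every tree at a $\mathcal P$-vertex. Let $x$ be a deepest $\mathcal P$-vertex whose subtree has positive surplus. The subtree of each child of $x$ has surplus at most 1, and these surpluses sum to at least 2. So two of these subtrees have surplus exactly 1.

Output the set $R$ of $\mathcal Q$-vertices in these two subtrees. Its neighbors lie among $x$ and the $|R|-2$ vertices of $\mathcal P$ in the subtrees. Now delete both subtrees. The surplus falls by 2, and no remaining $\mathcal Q$-vertex loses a neighbor, so induction applies. ■

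### 4.1 The Forest

Regard the clusters of $\mathcal P$ and $\mathcal Q$ as distinct vertices, and order them by size, breaking ties arbitrarily. For a cluster $Z$, fix an optimal center $c_Z$ and put $w_Z(j)=g(|Z|)\,d(j,c_Z)$.

Every point $j$ lies in two clusters, $\mathcal P(j)$ and $\mathcal Q(j)$. Call the later one $\operatorname{hi}(j)$ and the earlier one $\operatorname{lo}(j)$. The *batch* of $Z$ is $B_Z=\{j:\operatorname{hi}(j)=Z\}$.

For each nonempty batch, choose $v_Z\in B_Z$ uniformly and independently. Make $\operatorname{lo}(v_Z)$ the *parent* of $Z$. Parents come earlier in the order and lie on the opposite side, so the parent edges form a bipartite forest.

Let $m_Y$ be $|Y|$ plus the total size of the batches of the children of $Y$. Since
$$\sum_Z|B_Z|\Pr[Y\text{ is the parent of }Z]=|\{v:\operatorname{lo}(v)=Y\}|\le|Y|,$$
we have $\mathbb E[m_Y]\le2|Y|$. By independence, conditional on any choice of $v_Z$ with parent $Y$, we also have $\mathbb E[m_Y-|B_Z|]\le2|Y|$.

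The final cluster formed at $Y$ will consist of some of its *own* points and some points *forwarded* from the batches of its children. We charge an own point $j\in Y$ the amount
$$o_Y(j)=2\,\frac{m_Y}{|Y|}\,w_Y(j).$$
We charge a point $j\in B_Z$ forwarded to the parent $Y$ of $Z$ the amount
$$f(j)=2\,\frac{m_Y-|B_Z|}{|Y|}\,w_Y(j)+2w_Z(j).$$

**Lemma 7** *Any cluster formed in this way costs at most the sum of the charges of its points. Moreover, $\mathbb E[o_Y(j)]\le4w_Y(j)$ and $\mathbb E[f(V)]\le10(\operatorname{cost}(\mathcal P)+\operatorname{cost}(\mathcal Q))$.*

**Proof.** Let $S$ be formed at $Y$. By (1), $\operatorname{cost}(S)\le2g(|S|)\pi(S)/|S|$. Bound the distance between two points forwarded from the same batch $B_Z$ by the route through $c_Z$. Bound every other distance by the route through $c_Y$.

If a point has $t\ge1$ partners through a given center, its distance to that center has coefficient $2t\,g(|S|)/|S|\le2g(t)$, by (2). An own point has at most $m_Y$ partners through $c_Y$. A point forwarded from $B_Z$ has at most $m_Y-|B_Z|$ partners through $c_Y$ and at most $|Z|$ through $c_Z$. Both $m_Y$ and $m_Y-|B_Z|$ are at least $|Y|$, so one more use of (2) gives the stated charges.

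The bound on $o_Y$ follows from $\mathbb E[m_Y]\le2|Y|$. For $j\in B_Z$ and the parent $Y$ of $Z$, we have $|Y|\le|Z|$, and therefore
$$w_Y(j)\le w_Z(j)+w_Z(v_Z)+w_Y(v_Z).$$
Condition on $v_Z$, use $\mathbb E[m_Y-|B_Z|]\le2|Y|$, and then average over $v_Z$. This gives
$$\mathbb E[f(B_Z)]\le\sum_{j\in B_Z}\big(10\,w_{\operatorname{hi}(j)}(j)+4\,w_{\operatorname{lo}(j)}(j)\big).$$
Summing over $Z$ completes the proof. ■

### 4.2 Closing Clusters

**Proof of Lemma 2.** Put $\chi(j)=o_{\mathcal P(j)}(j)+f(j)$ and
$$\Xi=\sum_jo_{\mathcal Q(j)}(j)+\frac{2r}\Delta\,\chi(V).$$
Lemma 7 and $2r\le\Delta$ give
$$\mathbb E[\Xi]\le14\operatorname{cost}(\mathcal Q)+28(r/\Delta)\operatorname{cost}(\mathcal P).$$
The quantity $\Xi$ is a sum of polynomially many terms, each depending on at most two choices $v_Z$. By conditional expectations, we can fix all choices deterministically so that $\Xi\le\mathbb E[\Xi]$.

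Apply Lemma 6 to the resulting forest. Weigh each set $R_i$ by the total $\chi$-value of the points in its clusters, and let $R$ be the union of the $r$ lightest sets. The points in the clusters of $R$ have total $\chi$-value at most $(2r/\Delta)\chi(V)$.

Declare the clusters in $(\mathcal Q\setminus R)\cup N(R)$ *open*. There are at most $|\mathcal Q|-r=k$ of them. Assign each point $j$ by the first rule that applies.

1. If $\mathcal Q(j)\notin R$, then $j$ is an own point of $\mathcal Q(j)$.
2. If the parent of $\operatorname{hi}(j)$ is open, then $j$ is forwarded to it.
3. Otherwise $j$ is an own point of $\mathcal P(j)$.

In the third case $\operatorname{hi}(j)\ne\mathcal Q(j)$, because every neighbor of $\mathcal Q(j)\in R$ is open. So $\operatorname{hi}(j)=\mathcal P(j)$, and its parent lies in $R$. Hence $\mathcal P(j)\in N(R)$ is open.

By Lemma 7, the resulting partition costs at most $\Xi$. ■

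## 5 Size Bounds and the Integrality Gap

### 5.1 Lower Bounds on Cluster Sizes

We use a result of Svitkina [17], later improved by Ahmadian and Swamy [1]. It gives a polynomial-time $O(1)$-approximation for metric facility location in which every open facility must serve at least $L$ clients. Combining such a solution with one that respects $k$ is a known device for $k$-median (see [2]).

**Theorem 2** *Let $g$ be positive and nondecreasing with $\kappa(g)<\infty$, and let $1\le L\le n$. Then $g$-BkM with at most $k$ clusters, each of size at least $L$, has a polynomial-time $O(\kappa(g))$-approximation.*

**Proof.** Assume that $g$ is regular, and let $\mathrm{OPT}_L$ be the constrained optimum. The penalty $g_L(m)=g(\max(m,L))$ is regular and agrees with $g$ on feasible clusters. Theorem 1 therefore gives at most $k$ *old* clusters $Y$, with centers $c_Y$, of total $g_L$-cost $\Gamma=O(\mathrm{OPT}_L)$.

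Next run Svitkina's algorithm with all points as clients and facilities, and zero opening costs. Let $z(j)$ be the facility serving $j$, and put $\Lambda=\sum_jd(j,z(j))$. The optimal clustering, with centers moved inside their clusters, is feasible for this instance. Thus $g(L)\Lambda=O(\mathrm{OPT}_L)$. Divide the clients of each facility into *groups* with sizes in $[L,2L)$.

While some old cluster $Y$ has between 1 and $L-1$ remaining points, do the following. Let $Y'$ be these points, and choose $v\in Y'$ minimizing $d(v,c_Y)+d(v,z(v))$. Replace $Y$ by a *new* cluster centered at $z(v)$, consisting of $Y'$ and the group of $v$. Remove the points of that group from all other clusters, and discard clusters that become empty.

Each group used so far lies entirely in its own new cluster. So the group of $v$ was unused, and no new cluster ever loses a point of its own group. At termination there are at most $k$ clusters, each of size at least $L$.

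Surviving old clusters have only lost points, so they cost at most $\Gamma$ in total. A new cluster has fewer than $3L$ points. By the choice of $v$, each $j\in Y'$ satisfies $d(j,z(v))\le2d(j,c_Y)+d(j,z(j))$. Every point belongs to one group and to at most one set $Y'$. Hence the new clusters cost at most $6g(L)\Lambda+6\Gamma=O(\mathrm{OPT}_L)$. ■

### 5.2 The Integrality Gap

**Theorem 3** *For every positive nondecreasing $g$, the worst-case integrality gap of the configuration LP is $\Theta(\kappa(g))$. In particular, it is unbounded if $\kappa(g)=\infty$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, fix $2\le m\le m'$ and put $t=\lceil(m'-1)/(m-1)\rceil\le4m'/m$. Create $t$ mutually very distant regions. Each contains a pile of $m'-1$ collocated points and one extra point at distance 1 from the pile. Let $k=2t-1$.

An optimal partition does not mix regions. So some region forms a single cluster, which costs $g(m')$.

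For the LP, in each region spread weight 1 uniformly over the sets consisting of the extra point and $m-1$ pile points. Give the pile itself weight $1-(m-1)/(m'-1)$. Every point is covered exactly once, the total weight is at most $2t-1$, and the cost is $t\,g(m)$. The gap is therefore at least $\frac14\cdot\frac{g(m')/m'}{g(m)/m}$. ■

## 6 Hardness of Approximation

In *BkM with given centers*, the input also specifies $k$ distinct centers, one for each cluster, and only the partition is to be chosen.

**Theorem 4** *Unless P = NP, for every $\epsilon>0$ none of MSkC, BkM, and BkM with given centers has a polynomial-time $(1+2/e-\epsilon)$-approximation.*

We use the theorem of Dinur and Steurer [7]: for every $\xi>0$, it is NP-hard to approximate Set Cover within $(1-\xi)\ln N$, where $N$ is the size of the instance.

Assume $\epsilon<0.1$, and put
$$\rho=1+\frac2e,\qquad\theta=\frac2{e+4},\qquad\sigma=\frac\epsilon{40}.$$
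Fix a constant $H\ge1$ with $0.6^H\le\epsilon/4$. We will use
$$2\theta<0.6,\qquad(1-\theta)(1+4/e)=\rho,\qquad\theta\rho=(1-\theta)\cdot2/e. \tag{7}$$

### 6.1 The Construction

Let $(E,\mathcal F)$ be a set system that has a cover by at most $q\le|\mathcal F|$ sets. We build a tree of *gadgets* of depths $0,\dots,H$, with one gadget at depth 0.

A gadget of depth $h<H$ has a location for every element of $E$ and every set of $\mathcal F$. Each of its set locations has its own *child* gadget of depth $h+1$. A gadget of depth $H$ uses the trivial system $(E,\{E\})$ and has no children. Let $k$ be the total number of set locations.

Put $U_h=(\theta/q)^h$. Let $C_h=(1-\theta)U_h$ for $h<H$, and let $C_H=U_H$. Put $M=k+\max_h1/C_h$, and let $T$ be the least multiple of $|E|$ that is at least $(27M/\sigma)^2$. Define
$$n_h=T^{4h+1},\qquad s_h=T^{4h+4},\qquad\delta_h=\frac{C_h}{n_hs_h}=C_hT^{-8h-5},\qquad\eta_h=T^{-8h-11}.$$

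In a gadget of depth $h$, place $n_h/|E|$ *clients* at every element location. Place a *core* of $s_h$ points at every set location. Since $H$ is constant, the instance has polynomial size.

The metric is the shortest-path metric of the following graph.

- Within a gadget of depth $h$, an element and a set are joined by an edge of length $\delta_h$ if the set contains the element, and of length $3\delta_h$ otherwise.
- Two elements, or two sets, of that gadget are joined by an edge of length $2\delta_h$.
- A set location of depth $h<H$ is joined to every location of its child gadget by an edge of length $\eta_h$.

The lengths within a gadget satisfy the triangle inequality, and $\delta_h\ge\eta_h\ge2\delta_{h+1}$. Hence distances within a gadget equal the specified edge lengths. When centers must be given, we give one point of each core.

### 6.2 Completeness

**Lemma 8** *Some partition into $k$ clusters, with one center in each core, has BkM cost at most $1+\sigma$.*

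**Proof.** Fix a cover by at most $q$ sets. Start a cluster at every core, and mark the root gadget. In a marked gadget, *select* the cores of the cover (the only core, at depth $H$). Assign each client to a selected core whose set contains its element, and mark the children of the selected cores. Every unselected core receives all clients of its child gadget, if it has one. This assigns every client exactly once.

The selected cores of a marked gadget of depth $h$ cost at most $(s_h+n_h)n_h\delta_h=(1+T^{-3})C_h$ in total. At most $q^h$ gadgets of depth $h$ are marked, and $\sum_hq^hC_h=1$. An unselected core of depth $h$ costs at most $(s_h+n_{h+1})n_{h+1}\eta_h\le2/T$. The total is at most $1+T^{-3}+2k/T\le1+\sigma$. ■

### 6.3 Soundness

Fix a partition into at most $k$ clusters whose *min-sum* cost is at most 2. The *home* of a core is a cluster containing the largest number of its points. Below, $\operatorname{dist}$ denotes the distance between locations.

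**Lemma 9** *Every cluster is the home of exactly one core, and it contains at least a $1-2k/T$ fraction of that core.*

**Proof.** Distinct cores $K,K'$ satisfy $|K||K'|\operatorname{dist}(K,K')\ge T$. Indeed, if both have depth $h$, the product is at least $s_h^2\delta_h=C_hT^3\ge T$. If $K$ has depth $h$ and $K'$ is deeper, it is at least $s_hs_{h+1}\eta_h=T$.

A home contains at least a $1/k$ fraction of its core. Two cores with the same home would therefore cost at least $T/k^2>2$. So the $k$ homes are distinct and exhaust the clusters.

A point of $K$ outside its home pays at least $T/(k|K|)$ in pairs with the core of the cluster it joins. There are at most $2k|K|/T$ such points. ■

Call a core of depth $h<H$ *open* if its home contains at most $n_{h+1}/\sqrt T$ clients of its child gadget. All cores of depth $H$ are open. The root gadget is *active*, and so is the child of every open core of an active gadget.

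**Lemma 10** *Consider an active gadget of depth $h$. Let $u$ be the fraction of $E$ not covered by the sets of its open cores. The pairs consisting of a client and a core point of this gadget contribute at least $C_h(1+2u-\sigma)$ to the min-sum cost.*

**Proof.** We bound the number of clients of the gadget that are not in the home of one of its open cores. They are of three kinds.

*Clients in the home of the parent core.* There are at most $n_h/\sqrt T$, since the gadget is active.

*Clients in the home of a core $K$ that is neither the parent nor in the gadget.* Let $j$ be such a client, and let $h'$ be the depth of $K$. Then $|K|\operatorname{dist}(j,K)\ge T/n_h$, as the following cases show.

| Depth of $K$ | Lower bound on $\operatorname{dist}(j,K)$ | Lower bound on the product |
|---|---|---|
| $h'>h$ | $\delta_h$ | $s_{h+1}\delta_h=C_hT^4/n_h$ |
| $h'=h$ | $\eta_{h-1}$ | $s_h\eta_{h-1}=T^2/n_h$ |
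| $h'=h-1$ | $\delta_{h-1}$ | $s_{h-1}\delta_{h-1}=C_{h-1}T^4/n_h$ |
| $h'\le h-2$ | $\eta_{h'}$ | $s_{h'}\eta_{h'}\ge T^2/n_h$ |

By Lemma 9, each such client pays at least $T/(2n_h)$. So there are at most $4n_h/T$ of them.

*Clients in the home of a non-open core of the gadget.* That home contains more than $n_{h+1}/\sqrt T$ clients of the child gadget, each at distance at least $\delta_h$ from the client in question. The client thus pays at least $\sqrt T\,C_h/n_h$. There are at most $2Mn_h/\sqrt T$ such clients.

Altogether these are at most a fraction $\zeta=7M/\sqrt T$ of the clients. Each remaining client is at distance at least $\delta_h$ from its core, and at distance $3\delta_h$ if its element is uncovered. By Lemma 9, the contribution is at least
$$(1-2k/T)\,s_h\cdot n_h\delta_h(1+2u-3\zeta)\ \ge\ C_h\big(1+2u-27M/\sqrt T\big).$$
The choice of $T$ finishes the proof. ■

**Lemma 11** *From a partition into at most $k$ clusters of min-sum cost at most $\rho-\epsilon/2$, we can extract $\beta q$ sets of $\mathcal F$, for some $\beta\ge0$, that leave at most a $(2-\beta)/e-\sigma$ fraction of $E$ uncovered.*

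**Proof.** We examine the open cores of every active gadget of depth less than $H$. Suppose that none of these families has the required property.

Put $\epsilon_H=1$ and $\epsilon_h=0.6\,\epsilon_{h+1}+3\sigma$, so that every $\epsilon_h\le1$. The pairs counted in Lemma 10 are disjoint for different gadgets. We show by downward induction that an active gadget of depth $h$, together with its active descendants, contributes at least $(\rho-\epsilon_h)U_h$. For $h=H$ this holds because $1-\sigma\ge\rho-1$.

Let $h<H$, suppose the gadget has $\beta q$ open cores, and put $\beta'=\min(\beta,2)$. Then $u\ge(2-\beta')/e-\sigma$, by our supposition if $\beta\le2$ and trivially otherwise. The gadget has at least $\beta'q$ active children, and $qU_{h+1}=\theta U_h$. The total contribution is at least
$$U_h\Big[(1-\theta)\Big(1+\frac{2(2-\beta')}e-3\sigma\Big)+\theta\beta'(\rho-\epsilon_{h+1})\Big].$$
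By (7), this is at least $U_h(\rho-3\sigma-2\theta\epsilon_{h+1})\ge U_h(\rho-\epsilon_h)$, which completes the induction.

Finally, $U_0=1$ and $\epsilon_0\le0.6^H+7.5\sigma<\epsilon/2$. The partition therefore costs more than $\rho-\epsilon/2$, a contradiction. ■

**Proof of Theorem 4.** By (1), the min-sum cost of a partition is at most its BkM cost for any choice of centers. By Lemma 8, a $(\rho-\epsilon)$-approximation for any of the three problems returns a partition of min-sum cost at most $(\rho-\epsilon)(1+\sigma)\le\rho-\epsilon/2$.

Lemma 11 then gives $\beta q$ sets leaving a fraction $u\le(2-\beta)/e-\sigma$ uncovered. In particular, $\beta\le2$ and $u<1$. Since $(2-\beta)/e\le e^{-\beta}$,
$$u\le e^{-\beta}-\sigma\le e^{-\beta-\sigma}\le e^{-(1+\sigma/2)\beta}.$$

Repeat on the uncovered elements, which can still be covered by $q$ sets, until none is left. At least one element remains before the last round, so the values of $\beta$ in the earlier rounds sum to at most $\ln|E|/(1+\sigma/2)$. The cover we obtain has size at most
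$$q\Big(2+\frac{\ln|E|}{1+\sigma/2}\Big).$$
This is at most $(1-\sigma/4)\,q\ln|E|$ once $|E|$ exceeds a constant, and smaller instances can be solved exactly. Trying every $q$, and abandoning a value whenever the extraction fails, approximates Set Cover within $(1-\sigma/4)\ln N$. By [7], P = NP. ■

Collocated points are not essential. Adding $\sigma/n^2$ to the distance between every two distinct points preserves soundness and raises the bound in Lemma 8 to $1+2\sigma$, which still suffices.

## 7 Conclusion

We have obtained a constant-factor approximation for $k$-median under every concave size penalty, with or without a common lower bound on cluster sizes. For MSkC and BkM, the best polynomial-time ratio is therefore a constant, and it is at least $1+2/e$ unless P = NP. The distance between our two bounds is large, and narrowing it is a natural next step.

Two cases are not covered by our constant-factor guarantee. The first is superlinear penalties such as $g(m)=m^2$, for which Theorem 3 shows that a constant ratio needs a stronger lower bound than the configuration LP. The second is BkM with given centers, or more generally with distinct centers drawn from a prescribed facility set. Theorem 4 applies there, but we do not know a constant upper bound.
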